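\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\begin{center}
{\Large \textbf{On the density of radial basis function neural networks with prescribed shifts}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We study RBF (Radial Basis Function) networks with units $g(\|\x-\cc\|-\nu)$, where $g$ is continuous. We prove that they are dense in $C(\R^d)$ if and only if $g$ is nonconstant, and that one fixed shift $\nu$ is then enough. Apart from the shifts that make the units constant, at most countably many shifts fail. We also decide when a prescribed set of two or more shifts gives density. In odd dimensions the only obstruction is a reflection symmetry of $g$. In even dimensions, for $g$ of at most exponential growth, density fails only if all the units are constant.

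\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

RBF neural networks are a standard tool in interpolation, regression and classification. A hidden unit of such a network applies an activation function $g$ to the distance from the input $\x\in\R^d$ to a centroid, and the output is a linear combination of the units. The classical model, with weights $w_i$, centroids $\cc_i$ and smoothing factors $\sigma_i>0$, produces the functions
\[
\sum_{i=1}^m w_i\,g\left(\frac{\|\x-\cc_i\|}{\sigma_i}\right). \tag{1.1}
\]
A class of networks is called universal if it is dense in $C(\R^d)$. Density always refers to uniform convergence on compact sets.

The universality of (1.1) is well understood. Park and Sandberg \cite{PS1,PS2} treated integrable kernels. A continuous $g$ gives a universal class exactly when it is not an even polynomial on $[0,\infty)$; see Chen and Chen \cite{CC} for tempered $g$, and Pinkus \cite{Pin}. Liao, Fang and Nuttle \cite{LFN} admitted discontinuous activations. These results depend on the freedom to vary the smoothing factors. At a fixed scale, universality is known for the Gaussian and, more generally, under conditions on the Fourier transform of the kernel (see, e.g., \cite{KC,KK}).

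Ismayilova and Ismayilov \cite{II} proposed the model
\[
\sum_{i=1}^m w_i\,g(\|\x-\cc_i\|-\nu_i),\qquad \nu_i\in\R, \tag{1.2}
\]
which has shifts and no scaling. For a nonconstant $g\in C(\R)$ they proved universality in two cases \cite[Theorems 2.1 and 2.2]{II}. In the first, $g\in L^p(\R)$ for some $1\le p<\infty$ and $t^{d-1}g(t)$ is integrable on $[0,\infty)$. In the second, $g$ is bounded and has a limit at $+\infty$ or at $-\infty$. Their method replaces each dilate of $g$ in (1.1) by a combination of translates of $g$. It therefore needs unrestricted shifts, and it does not apply to activations such as $t$, $e^t$ or $\cos t$, whose translates are not complete in $C(\R)$. We know of no later improvement of these theorems.

We remove all of these conditions, and we show that the shifts need not vary. For every nonconstant continuous $g$ there is one shift that serves for all units, target functions, compact sets, accuracies and dimensions. This follows from Theorem 2.1, which shows that nontrivial failures occur for at most countably many shifts. In Section 3 we give necessary and sufficient conditions for density when the shifts are restricted to a given set. These conditions depend on the parity of $d$.

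As in \cite{II}, the proofs rest on Schwartz's notion of mean periodicity \cite{Sch}. We apply it to the units in $\R^d$, and not to $g$ on the line.

\bigskip

\begin{center}
{\large \textbf{2. Universal approximation theorems}}
\end{center}

Throughout, $g\in C(\R)$ is real valued. For $\nu\in\R$ and $N\subset\R$ put
\[
F_\nu(\x)=g(\|\x\|-\nu),\qquad
\G(g,N)=\operatorname{span}\{F_\nu(\x-\cc):\ \cc\in\R^d,\ \nu\in N\}.
\]
We call a shift $\nu$ \textit{exceptional} if $\G(g,\{\nu\})$ is not dense in $C(\R^d)$, and we write $E_d(g)$ for the set of exceptional shifts. We call $g$ \textit{eventually constant} if it is constant on some half-line $[a,\infty)$.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $d\ge1$ and $g\in C(\R)$.}

\textit{(a) If $g$ is eventually constant, then $\nu\in E_d(g)$ if and only if $g$ is constant on $[-\nu,\infty)$.}

\textit{(b) If $g$ is not eventually constant, then $E_d(g)$ is at most countable. For odd $d$ it lies in an arithmetic progression.}

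\bigskip

The proof needs three lemmas. A continuous function $F$ is \textit{mean periodic} if $\mu*F=0$ for some nonzero compactly supported distribution $\mu$. We then say that $\mu$ annihilates $F$. The following facts are classical.

\medskip

(M1) The convolution of two nonzero compactly supported distributions is nonzero, because their Fourier transforms are entire. Hence the mean periodic functions form a linear space. It contains the constants, and it contains no nonzero function of compact support.

(M2) If $\mu*F=0$, then $\mu*\mu*(x_jF)=0$. To see this, convolve the identity $x_j(\mu*F)=(x_j\mu)*F+\mu*(x_jF)$ with $\mu$. Thus multiplication by polynomials preserves mean periodicity.

(M3) A mean periodic function on $\R$ that vanishes on a half-line vanishes identically. This follows, after a cutoff, from Titchmarsh's theorem that the convex hulls of compact supports add under convolution \cite[Theorem 4.3.3]{Hor}.

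\medskip

By a test function we mean an element of $C_c^\infty$.

\bigskip

\textbf{Lemma 2.1.} \textit{The space $\G(g,N)$ fails to be dense in $C(\R^d)$ if and only if some nonzero radial test function annihilates all $F_\nu$, $\nu\in N$.}

\bigskip

\textbf{Proof.} By the Hahn--Banach and Riesz theorems, density fails exactly when a nonzero compactly supported real measure $\sigma$ annihilates all these functions. After mollification, $\sigma$ is a nonzero test function. Let $\mu$ be the average of $\sigma*\sigma(-\,\cdot)$ over the orthogonal group. It annihilates each $F_\nu$, since $F_\nu$ is radial, and $\mu(\mathbf 0)=\int\sigma^2>0$. \qed

\bigskip

In odd dimensions we use the classical reduction of radial convolution to convolution on the line.

\bigskip

\textbf{Lemma 2.2.} \textit{Let $d=2k+1$. For an even $f\in C(\R)$ put $F(\x)=f(\|\x\|)$.}

\textit{(a) If a nonzero radial test function annihilates $F$, then $t^{2k}f(t)$ is mean periodic on $\R$.}

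\textit{(b) For each $P>0$ there is a nonzero radial test function that annihilates $F$ whenever $f$ has period $P$.}

\bigskip

\textbf{Proof.} For a radial test function $\phi$ put $\phi^\flat(t)=\int_{\R^{d-1}}\phi(t,\y)\,d\y$, with $\phi^\flat=\phi$ if $d=1$. The Fourier transform of $\phi^\flat$ is the restriction of $\widehat\phi$ to the first axis. By the Paley--Wiener theorem, $\phi\mapsto\phi^\flat$ is therefore a bijection onto the even test functions on $\R$, and it preserves convolution.

Put $Jf(t)=\int_0^t sf(s)\,ds$ and $u=J^kf$. Then $u$ is even and of class $C^k$. We claim that
\[
(2k-1)!!\int_{\R^d}F\phi\,d\x=\int_\R u\,(\phi^\flat)^{(2k)}\,dt . \tag{2.1}
\]
Both sides are continuous in $f$, so it suffices to take $f(t)=t^{2j}$. In this case $u^{(2k)}=\beta t^{2j}$, where $\beta=\prod_{i=1}^k(2j+2i-1)$, and the right side equals $\beta\int x_1^{2j}\phi\,d\x$. The mean of $x_1^{2j}$ over the unit sphere of $\R^{2k+1}$ is $(2k-1)!!/\beta$, which gives (2.1).

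Let $\mu$ be a radial test function. Replacing $\phi$ by $\mu*\phi$ in (2.1) and letting $\phi$ vary, we find that
\[
\mu*F=0\quad\Longleftrightarrow\quad(\mu^\flat)^{(2k)}*u=0. \tag{2.2}
\]

(a) By (2.2), $u$ is mean periodic, and so are $u',\dots,u^{(k)}$. The function $t^{2k}f=t^{2k}(t^{-1}d/dt)^ku$ is a linear combination of the functions $t^ju^{(j)}$, $j\le k$. Now apply (M1) and (M2).

(b) Put $\nabla v(t)=v(t+P/2)-v(t-P/2)$. If $\nabla^nv=0$, then $\nabla^{n+1}(tv)=0$, and hence $\nabla^{n+2}Jv=0$. So $\nabla f=0$ implies $\nabla^{2k+2}u=0$. Fix a nonzero even test function $\psi$ and define $\mu$ by $\mu^\flat=\nabla^{2k+2}\psi$. Then $\mu\ne0$, and $\mu*F=0$ by (2.2). \qed

\bigskip

In even dimensions this reduction is not local. There we differentiate with respect to the shift and use the following theorem of Brown, Schreiber and Taylor \cite{BST}. For $d\ge2$, a closed space of complex continuous functions on $\R^d$ that is invariant under translations and rotations is the closed span of the exponential polynomials it contains. In particular, such a space is zero if it contains no function $e^{\zeta\cdot\x}$, $\zeta\in\C^d$.

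\bigskip

\textbf{Lemma 2.3.} \textit{Let $d$ be even, and let $\nu_n$ be distinct numbers tending to $\nu\in\R$. Let $\mu_n$ be radial test functions supported in a fixed ball $\|\x\|\le\ell$ and converging in $C^\infty$ to $\mu\neq0$. If $\mu_n*F_{\nu_n}=0$ for all $n$, then $g$ is constant on $[-\nu,\infty)$.}

\bigskip

\textbf{Proof.} Put $f(r)=g(r-\nu)$ for $r\ge0$, and $F=F_\nu$. Passing to the limit gives $\mu*F=0$.

Let $\A$ be the convolution algebra of complex radial distributions with compact support. Each $\sigma\in\A$ has an entire symbol $\widetilde\sigma$, defined by $\widehat\sigma(\xi)=\widetilde\sigma(-\|\xi\|^2)$, and
\[
\sigma*e^{\zeta\cdot\x}=\widetilde\sigma(\zeta\cdot\zeta)\,e^{\zeta\cdot\x}. \tag{2.3}
\]
If $\widetilde\sigma(z)=0$, then $\sigma=(\Delta-z)\tau$ with $\tau\in\A$. Indeed, an entire quotient of $\widehat\sigma$ by a polynomial is again the transform of a compactly supported distribution \cite[Theorem 7.3.2]{Hor}.

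We identify a distribution $u(r)$ on a half-line $r>\rho\geq0$ with the radial distribution $u(\|\x\|)$ on $\|\x\|>\rho$. Two such distributions define the same \textit{germ} if they agree for large $r$. The algebra $\A$ acts on germs. Let $\M$ be the linear space of germs that are annihilated by some nonzero element of $\A$. Write
\[
\partial=\frac{d}{dr},\qquad D=\frac1r\,\partial,\qquad \Theta=r\partial=r^2D,\qquad \Delta=\partial^2+(d-1)D .
\]
These operators satisfy the commutation relations
\[
[\Delta,r^2]=4\Theta+2d,\qquad[\Delta,\Theta]=2\Delta. \tag{2.4}
\]
The argument for (M2) also works outside a ball. Together with (2.4) it shows that, for $\sigma\in\A$ and a germ $u$,
\[
\sigma*u=0\quad\Longrightarrow\quad\sigma^{*4}*(r^2u)=\sigma^{*4}*(\Theta u)=0. \tag{2.5}
\]

\medskip

\textit{Step 1. All distributional derivatives $f^{(k)}$ lie in $\M$.} Let $\phi$ be a test function on $\R^d\setminus\{\mathbf 0\}$. Let $\phi^\circ(r)$ be its integral over the sphere $\|\x\|=r$, with $\phi^\circ(r)=0$ for $r\le0$. Then
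\[
\int F_s\phi\,d\x=\int g(t)\phi^\circ(t+s)\,dt
\]
is a smooth function of $s$. Hence the divided differences $U_n$ of $s\mapsto F_s$ at the nodes $\nu_n,\dots,\nu_{n+k}$ tend to $(-1)^kf^{(k)}/k!$ as distributions on $\R^d\setminus\{\mathbf 0\}$. The test function $\mu_n*\dots*\mu_{n+k}$ annihilates $U_n$, is supported in $\|\x\|\le(k+1)\ell$, and tends to $\mu^{*(k+1)}$. The pairing of distributions with test functions is jointly sequentially continuous. Therefore $\mu^{*(k+1)}*f^{(k)}=0$ for $\|\x\|>(k+1)\ell$.

\medskip

\textit{Step 2. All the germs $D^jf$ lie in $\M$.} By applying both sides to powers of $r$ one checks the operator identity
\[
(2j+1-d)\,D^{j+1}=D^j\partial^2-\Delta D^j .
\]
Since $d$ is even, $2j+1-d$ is never zero. As $\Delta\M\subset\M$, Step 1 and induction on $j$ give $D^jf^{(k)}\in\M$ for all $j,k\ge0$.

\medskip

\textit{Step 3. For each $z\in\C\setminus\{0\}$ there is $\sigma_z\in\A$ with $\widetilde\sigma_z(z)\ne0$ and $\sigma_z*F=0$ on $\R^d$.} Put $A=\Delta-z$. Let $\M'$ consist of the germs annihilated by a power of $A$, and let $\M''$ consist of those annihilated by some $\sigma\in\A$ with $\widetilde\sigma(z)\ne0$. Given such a $\sigma$ and $m\ge0$, choose a polynomial $q$ for which $1-q\widetilde\sigma$ vanishes at $z$ to order greater than $m$. By the division property,
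\[
\delta=q(\Delta)\sigma+A^m\tau\quad\text{for some }\tau\in\A. \tag{2.6}
\]
Every nonzero element of $\A$ has the form $A^m\sigma$ with $\widetilde\sigma(z)\neq0$. Hence (2.6) gives $\M=\M'\oplus\M''$. The projection $\pi$ onto $\M'$ is given by $\pi u=q(\Delta)\sigma*u$ whenever $A^m\sigma*u=0$.

By (2.5), both summands are invariant under $r^2$ and $\Theta$, so $\pi$ commutes with these operators. If $u$ and $Du$ lie in $\M$, it follows that $r^2\pi Du=\Theta\pi u$, that is, $\pi Du=D\pi u$. By Step 2, the germ $v=\pi f$ therefore satisfies $D^jv\in\M'$ for all $j$.

For $u\in\M'$ let $\ord u$ be the least $m\ge0$ with $A^mu=0$. Iterating (2.4) gives
\begin{align*}
A^n\Theta&=\Theta A^n+2n\Delta A^{n-1},\\
A^nr^2&=r^2A^n+n(4\Theta+2d)A^{n-1}+4n(n-1)\Delta A^{n-2}.
\end{align*}
If $\ord u=m\ge1$, then $A^{m+1}\Theta u=0$, whereas
\[
A^{m+1}(r^2u)=4m(m+1)z\,A^{m-1}u\ne0 .
\]
Thus $\Theta$ raises the order by at most one, and $r^2$ raises it by at least two. Since $r^2D^{j+1}v=\Theta D^jv$, we have $\ord D^{j+1}v<\ord D^jv$ as long as $D^{j+1}v\ne0$. Hence $D^jv=0$ for some $j$, which means that $v$ is a polynomial in $r^2$. As $z\ne0$, the operator $A$ is injective on polynomials. So $v=0$.

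Now write $\mu=A^m\sigma$ with $\widetilde\sigma(z)\ne0$, and put $\sigma_z=q(\Delta)\sigma$ with $q$ as in (2.6). Then $\widetilde\sigma_z(z)=1$. The distribution $V=\sigma_z*F$ solves the elliptic equation $A^mV=0$ on $\R^d$, so it is real analytic. Its germ is $v=0$. Hence $V=0$.

\medskip

\textit{Step 4. The function $f$ is constant.} Write $\mu=\Delta^n\sigma_0$ with $\widetilde\sigma_0(0)\ne0$. The continuous functions annihilated by all $\sigma_z$, $z\in\C$, form a closed space that is invariant under translations and rotations. By (2.3) it contains no exponential, so it is zero by \cite{BST}. This space contains $\Delta^n\phi*F$ for every test function $\phi$. Therefore $\Delta^nF=0$ on $\R^d$, and the radial function $F$ is a polynomial in $\|\x\|^2$.

Suppose that $f$ is not constant. Then $f'$ is a nonzero odd polynomial, and $f'\in\M$ by Step 1. Applying a suitable polynomial in $\Theta$, we get $r^m\in\M$ for some odd $m>0$. So $\sigma*\|\x\|^m=\tau$ on $\R^d$ for some $\sigma,\tau\in\A$ with $\sigma\neq0$. Away from the origin, the Fourier transform of $\|\x\|^m$ is $c\|\xi\|^{-m-d}$ with $c\ne0$. Hence
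\[
c\,\widetilde\sigma(-s^2)=s^{m+d}\,\widetilde\tau(-s^2)
\]
for $s>0$, and then for all $s\in\C$. The left side is even and the right side is odd. This forces $\sigma=0$, a contradiction. \qed

\bigskip

\textbf{Proof of Theorem 2.1.} (a) Here $F_\nu$ is a constant plus a function of compact support. By (M1) it is mean periodic only if it is constant. The assertion follows from Lemma 2.1.

(b) First let $d=2k+1$. Put
\[
g_\nu(t)=g(|t+\nu|-\nu),\qquad t\in\R. \tag{2.7}
\]
This function agrees with $g$ on $[-\nu,\infty)$ and is symmetric about $-\nu$. If $\nu$ is exceptional, then $(t+\nu)^{2k}g_\nu(t)$ is mean periodic by Lemmas 2.1 and 2.2(a). For exceptional $\nu$ and $\nu'$, the function
\[
(t+\nu)^{2k}(t+\nu')^{2k}\bigl(g_\nu(t)-g_{\nu'}(t)\bigr)
\]
is thus mean periodic, and it vanishes for large $t$. By (M3) we obtain, for every $g\in C(\R)$,
\[
g_\nu=g_{\nu'}\quad\text{whenever }\nu,\nu'\in E_d(g). \tag{2.8}
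\]
The common function is symmetric about $-\nu$ and $-\nu'$, so it has period $2(\nu-\nu')$. It is not constant, because $g$ is not eventually constant. If $E_d(g)$ has at least two points, this function therefore has a least period $P>0$, and $E_d(g)\subset\nu+\frac P2\mathbb Z$.

Now let $d$ be even, and suppose that $E_d(g)$ is uncountable. For each $\nu\in E_d(g)$ choose a nonzero radial test function $\mu_\nu$ that annihilates $F_\nu$. Uncountably many of the $\mu_\nu$ are supported in one closed ball. The corresponding pairs $(\nu,\mu_\nu)$ form an uncountable subset of the separable metric space $\R\times C^\infty(\R^d)$. Hence one of them is the limit of a sequence of distinct pairs from this subset. By Lemma 2.3, $g$ is eventually constant, contrary to the hypothesis. \qed

\bigskip

\textbf{Corollary 2.1.} \textit{Let $g\in C(\R)$ and $d\ge1$. The networks (1.2) are dense in $C(\R^d)$ if and only if $g$ is nonconstant. In that case there is a number $\nu$, depending only on $g$, with the following property. For every $d\geq1$, every $\Phi\in C(\R^d)$, every compact $X\subset\R^d$ and every $\varepsilon>0$ there are $m\in\mathbb N$, $w_i\in\R$ and $\cc_i\in\R^d$ such that}
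\[
\Bigl|\Phi(\x)-\sum_{i=1}^m w_i\,g(\|\x-\cc_i\|-\nu)\Bigr|<\varepsilon\quad\textit{for all }\x\in X .
\]

\medskip

\textbf{Proof.} A constant $g$ produces only constants. If $g$ is nonconstant but eventually constant, every sufficiently large $\nu$ works by Theorem 2.1(a). Otherwise take any $\nu$ outside the countable set $\bigcup_dE_d(g)$. \qed

\bigskip

\begin{center}
{\large \textbf{3. RBF networks with a prescribed set of shifts}}
\end{center}

Suppose now that the shifts must come from a given set $N$ with at least two elements. We address two questions.

1) For which $g$ is $\G(g,N)$ dense in $C(\R^d)$?

2) Can several shifts achieve together what none of them achieves alone?

\medskip

In odd dimensions the answer involves the reflected functions (2.7).

\bigskip

\textbf{Definition 3.1.} \textit{A set $N\subset\R$ is a mirror set for $g$ if the functions $g_\nu$, $\nu\in N$, all coincide.}

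\bigskip

For instance, a pair $\nu'<\nu$ is a mirror set exactly when $g(r-\nu)$, $r\ge0$, extends to an even function of period $2(\nu-\nu')$. The set $\pi\mathbb Z$ is a mirror set for $\cos t$. A function that is not periodic on any half-line $[a,\infty)$ has no mirror set with more than one point.

\bigskip

\textbf{Theorem 3.1.} \textit{Let $d$ be odd, let $g\in C(\R)$, and let $N$ have at least two elements. Then $\G(g,N)$ is dense in $C(\R^d)$ if and only if $N$ is not a mirror set for $g$. In that case $\G(g,\{\nu\})$ is already dense for some $\nu\in N$.}

\bigskip

\textbf{Proof.} If $N$ is not a mirror set, then by (2.8) it contains a shift that is not exceptional. If $N$ is a mirror set, the common function $G=g_\nu$ has two centres of symmetry, and hence a period $P>0$. For each $\nu\in N$ the even function $g(|t|-\nu)=G(t-\nu)$ has period $P$. By Lemma 2.2(b), one nonzero radial test function annihilates all $F_\nu$, $\nu\in N$. So density fails by Lemma 2.1. \qed

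\bigskip

In even dimensions mirror sets are not an obstruction. For the sharpest statement we assume that
\[
\int_0^\infty|g(t)|e^{-at}\,dt<\infty\quad\text{for some }a>0. \tag{3.1}
\]
This holds for all activations considered in \cite{II}, and also for polynomials, exponentials and the ReLU function. The proof uses a radial version of the Carleman transform of a mean periodic function (see Kahane \cite{Kah} for the transform on the line).

\bigskip

\textbf{Theorem 3.2.} \textit{Let $d$ be even and let $g\in C(\R)$ satisfy (3.1). If two shifts $\nu'<\nu$ are both exceptional, then $g$ is constant on $[-\nu,\infty)$.}

\bigskip

\textbf{Proof.} Put $h=\nu-\nu'$ and $n=d-2$. For $r\ge0$ put
\[
f_1(r)=g(r-\nu),\qquad f_2(r)=g(r-\nu')=f_1(r+h).
\]
Let $f$ denote either of these functions. Put $F(\x)=f(\|\x\|)$, and let $\mu$ be a nonzero radial test function with $\mu*F=0$. After increasing $a$ we have $\int|F|e^{-a\|\x\|}d\x<\infty$.

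\medskip

\textit{Step 1. A meromorphic function attached to $f$.} Let $K_t(\y)=(4\pi t)^{-d/2}e^{-\|\y\|^2/4t}$ be the heat kernel, and put $b=2a^2$. Since $\|\y\|^2/8t\ge a\|\y\|-bt$, we have $K_t(\y)\le Ce^{bt-a\|\y\|}$ for $\|\y\|\ge1$ and $t>0$. As $F$ is locally bounded, it follows that $K_t*|F|\le C_\rho e^{bt}$ on each ball $\|\x\|\le\rho$. For $\re\lambda>b$ the function
\[
v_\lambda=\int_0^\infty e^{-\lambda t}\,K_t*F\,dt
\]
is therefore continuous and radial. It satisfies $\mu*v_\lambda=0$ and, in the sense of distributions, $(\lambda-\Delta)v_\lambda=F$. The function $R(\lambda)=v_\lambda(\mathbf 0)$ is holomorphic, and
\[
|R(\lambda)|\le\frac{C}{\re\lambda-b}\qquad(\re\lambda>b). \tag{3.2}
\]

The operator $Tf(r)=\int_0^rs^{1-d}\int_0^st^{d-1}f(t)\,dt\,ds$ is a right inverse of $\Delta$ on continuous radial functions. By induction, $|T^kf(r)|\le\frac{r^{2k}}{(2k)!}\max_{[0,r]}|f|$. Hence the series
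\[
y_\lambda=\sum_{k\ge0}\lambda^kT^{k+1}f,\qquad\varphi_\lambda=\sum_{k\ge0}\lambda^kT^k1
\]
are entire in $\lambda$ and of order at most $1/2$, uniformly for bounded $r$. They satisfy $(\Delta-\lambda)y_\lambda=F$ and $(\Delta-\lambda)\varphi_\lambda=0$.

A radial solution of $\Delta v=\lambda v$ on $\R^d$ is determined by its value at the origin. So $v_\lambda+y_\lambda=R(\lambda)\varphi_\lambda$, and $\varphi_\lambda$ is the spherical average of $e^{\sqrt\lambda\,x_1}$. Integrating against $\mu$ and using (2.3), we get
\[
R(\lambda)\,\widetilde\mu(\lambda)=\int\mu\,y_\lambda\,d\x .
\]
Since $\widetilde\mu\not\equiv0$, the function $R$ extends to $\C$ as a quotient of two entire functions of order at most $1/2$.

\medskip

\textit{Step 2. Nonzero poles of $R$ give branch points of a Laplace transform.} For $\re\lambda>b$ put
\[
S(\lambda)=\int_0^\infty R(\lambda+s)\,\frac{ds}{\sqrt s}
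=\sqrt\pi\int_0^\infty t^{-1/2}e^{-\lambda t}(K_t*F)(\mathbf 0)\,dt .
\]
Differentiate $n/2$ times and use the formula $\int_0^\infty t^{-3/2}e^{-p^2t-r^2/4t}dt=2\sqrt\pi\,e^{-pr}/r$. For large $p>0$ this gives
\[
L(p):=\int_0^\infty r^nf(r)e^{-pr}\,dr=c_d\,S^{(n/2)}(p^2),\qquad c_d\ne0. \tag{3.3}
\]

Fix $z\in\C\setminus\{0\}$ and consider the half-strip
\[
\Pi=\{\lambda:\ \re\lambda>\re z-1,\ |\im(\lambda-z)|<1\}.
\]
The function $R$ has finitely many poles $z_i$ in $\Pi$. Subtracting their principal parts leaves a function that is holomorphic in $\Pi$ and, by (3.2), is $O(1/\re\lambda)$ at infinity in $\Pi$. Its contribution to $S$ is holomorphic in all of $\Pi$. The principal parts contribute through
\[
\int_0^\infty(\lambda+s-z_i)^{-l}\,\frac{ds}{\sqrt s}
=\frac{\sqrt\pi\,\Gamma(l-\frac12)}{\Gamma(l)}\,(\lambda-z_i)^{1/2-l},\qquad l\ge1. \tag{3.4}
\]
Thus $S$ continues analytically along every path in $\Pi$ that starts far to the right and avoids the $z_i$. Take such a path that also avoids $0$ and ends close to $z$. Along it $p=\sqrt\lambda$ moves to a point close to some $p_0\ne0$ with $p_0^2=z$. By (3.3) and (3.4), the continuation of $L$ has near $p_0$ the form
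\[
L(p)=H(p)+B(p),\qquad B(p)=Q(p)\,(p^2-z)^{-1/2}. \tag{3.5}
\]
Here $H$ is holomorphic at $p_0$ and $Q$ is rational. Moreover, $Q\not\equiv0$ if $z$ is a pole of $R$.

\medskip

\textit{Step 3. There are no nonzero poles.} We use the subscripts $1$ and $2$ for the objects attached to $f_1$ and $f_2$. Since $n$ is even,
\[
\Bigl(\frac d{dp}-h\Bigr)^nL_2(p)=\int_0^\infty r^n(r+h)^nf_1(r+h)e^{-pr}dr
=e^{hp}\int_h^\infty(s-h)^ns^nf_1(s)e^{-ps}ds .
\]
Consequently
\[
\Bigl(\frac d{dp}-h\Bigr)^nL_2-e^{hp}\Bigl(\frac d{dp}+h\Bigr)^nL_1\quad\text{is an entire function.} \tag{3.6}
\]
Given $z\ne0$, continue (3.6) along a path as in Step 2 that avoids the poles of both $R_1$ and $R_2$. One further turn around $p_0$ changes the signs of $B_1$ and $B_2$ in (3.5), and leaves all other terms unchanged. Therefore
\[
\Bigl(\frac d{dp}-h\Bigr)^nB_2=e^{hp}\Bigl(\frac d{dp}+h\Bigr)^nB_1 .
\]
After multiplication by $(p^2-z)^{1/2}$, the left side is a rational function and the right side is $e^{hp}$ times a rational function. Since $h\ne0$, both sides vanish. Each $B_j$ then solves a homogeneous linear differential equation with constant coefficients, so it is entire (and zero if $n=0$). But $B_j$ changes sign around $p_0$, so $B_j=0$. Hence $z$ is a pole of neither $R_1$ nor $R_2$.

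\medskip

\textit{Step 4. Conclusion.} Let $R$ be $R_1$ or $R_2$. For some $m$ the function $\lambda^mR(\lambda)$ is entire. Being an entire quotient of entire functions of order at most $1/2$, it has order at most $1/2$. By (3.2) it is $O(|\lambda|^m)$ for $\re\lambda\ge b+1$. The Phragm\'en--Lindel\"of principle, applied to $\lambda^mR(\lambda)(\lambda-b-2)^{-m}$, gives the same bound at infinity in the complementary half-plane. So $\lambda^mR(\lambda)$ is a polynomial, and by (3.2) the function $R$ is a finite linear combination of the powers $\lambda^{-l}$, $l\ge1$.

By (3.3) and (3.4), $L$ is then a finite linear combination of the powers $p^{1-2l-n}$. By uniqueness for the Laplace transform, $f$ is a linear combination of the powers $r^{2l-2}$. Thus $f_1(r)$ and $f_1(r+h)$ are both even polynomials. The polynomial $f_1$ then has period $2h$, so it is constant. \qed

\bigskip

We can now answer both questions in even dimensions.

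\bigskip

\textbf{Theorem 3.3.} \textit{Let $d$ be even, let $g\in C(\R)$, and let $N$ have at least two elements. Assume that $g$ satisfies (3.1) or that $N$ has an accumulation point in $\R$. Then $\G(g,N)$ is dense in $C(\R^d)$ if and only if $g$ is nonconstant on $(-\sup N,\infty)$. If (3.1) holds and $\G(g,N)$ is dense, then $\G(g,\{\nu\})$ is dense for some $\nu\in N$.}

\bigskip

\textbf{Proof.} If $g$ is constant on $(-\sup N,\infty)$, all the units are constant. Otherwise there is $\nu_0\in N$ such that $g$ is nonconstant on $[-\nu_0,\infty)$.

Under (3.1), take any other $\nu_1\in N$. By Theorem 3.2, the shifts $\nu_0$ and $\nu_1$ cannot both be exceptional.

Suppose instead that $N$ has an accumulation point and that density fails. Lemma 2.1 gives a common annihilator $\mu$ of all $F_\nu$, $\nu\in N$. Lemma 2.3 with $\mu_n=\mu$ shows that $g$ is eventually constant. Then $\nu_0$ is not exceptional by Theorem 2.1(a), a contradiction. \qed

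\bigskip

\textbf{Remark.} Let $g$ be not eventually constant. We have shown that $E_d(g)$ lies in an arithmetic progression when $d$ is odd, and has at most one point when $d$ is even and (3.1) holds. In both cases one of the three shifts $0$, $1$, $\sqrt2$ gives a universal class by itself.

Both bounds are attained. For $g(t)=t^2$ the shift $0$ is exceptional in every dimension. For $g(t)=\cos t$ and odd $d$, Theorem 3.1 and (2.8) give $E_d(g)=\pi\mathbb Z$. For the same $g$ and even $d$ there is no exceptional shift, since $\nu+2\pi$ would be exceptional together with $\nu$.

We do not know whether (3.1) can be dropped from Theorem 3.2. For even $d$ and activations of arbitrary growth, our results are Theorem 2.1, Corollary 2.1 and the case of Theorem 3.3 in which $N$ has an accumulation point.

\end{document}
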